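# MINIMIZATION OF A NONDIFFERENTIABLE FUNCTION: FAILURE AND SHARP RATES OF THE CONJUGATE SUBGRADIENT METHOD WITH EXACT LINE SEARCH AND NO RESETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-vector form of Wolfe's conjugate subgradient method with exact line searches and without resets. On differentiable functions this is the Fletcher–Reeves method. We show that it can fail to minimize a coercive, strictly convex, continuously differentiable function of four variables. On strongly convex functions its error after $k$ steps is at most $(2+o(1))M^2/(\mu\ln k)$, where $M$ and $\mu$ are the Lipschitz and strong convexity constants near the minimizer. The constant 2 is best possible in $R^4$. If the gradient is also Lipschitz, with condition number $\kappa>1$ near the minimizer, the error is $O(k^{-1/(\sqrt\kappa-1)})$. This exponent is best possible in $\ell^2$, and best possible up to a factor of two in $R^4$. In particular, the Fletcher–Reeves method need not converge linearly. With Wolfe's decrease test and resets at geometrically decreasing tolerances, the same recurrence has error $O(k^{-1/2})$ on Lipschitz convex functions with bounded level sets.

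**Keywords:** nonsmooth convex optimization, conjugate subgradient method, Fletcher–Reeves method, rate of convergence.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in X} f(x), \tag{1.1}$$

where $X$ is $R^n$ or a real Hilbert space. The function $f:X\to R$ is convex, is bounded on bounded sets and has bounded level sets. It need not be differentiable.

The conjugate subgradient method of Wolfe [18] (see also Lemaréchal [12]) extends conjugate gradients to this problem. In its simplest form, the new direction is the shortest convex combination of the old direction and the negative of a new subgradient. To obtain convergence, Wolfe resets the direction from time to time. Gardašević-Filipović and Djuranović-Miličić [10] instead delete distant subgradients, and they add trust region steps in order to be faster than conjugate subgradients. This raises a question about the underlying recurrence: does it converge on its own, and how fast?

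The earlier results fall into three groups.

(i) *Nonsmooth functions.* Bethke, Griewank and Walther [4] study the method without resets for semismooth functions and show that, if the iterates converge, the limit is stationary. Complexity bounds are known for related methods that restart the recurrence after every move (see [11], [20]).

(ii) *Smooth functions.* Here the method is that of Fletcher and Reeves [9], which converges if the gradient is Lipschitz (see [21], [1]). Powell [15] showed that it can follow a plane spiral at an arbitrarily slow linear rate. For smooth strongly convex functions, Das Gupta, Freund, Sun and Taylor [6] gave a nonasymptotic bound whose contraction factors tend to one.

(iii) *Bundle methods.* The proximal bundle method has error $O(1/k)$ on strongly convex functions with bounded subgradients along the iterates (see [7], and also [8], [13]).

We answer the question for exact line searches. In the table, $h_k$ is the error in function value. The constants $M$, $\mu$ and $\kappa>1$ refer to a neighborhood of the minimizer.

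| Class of functions | Every run | Some function and some run |
|---|---|---|
| convex | no guarantee | $\inf h_k>0$ in $R^4$ |
| strongly convex | $h_k\le(2+o(1))\frac{M^2}{\mu\ln k}$ | the constant 2 is sharp in $R^4$ |
| convex, Lipschitz gradient | $h_k=O(1/\ln k)$ | $h_k\asymp(\ln k)^{-1-\epsilon}$ in $R^4$ |
| strongly convex, Lipschitz gradient | $h_k=O(k^{-1/(\sqrt\kappa-1)})$ | the exponent is sharp in $\ell^2$, and sharp up to a factor 2 in $R^4$ |

The upper bound in the third row is a quantitative form of Zoutendijk's argument [21]. As far as we know, the other entries are new. The failure in the first row persists under uniform convexity of any power $p>2$ combined with a Hölder gradient of any exponent $\nu<1$. The second row shows that the recurrence can need exponentially more iterations than a bundle method.

The upper bounds rest on the fact that iterates which stay above the optimal level must keep moving, while strong convexity turns movement into descent. For the lower bounds we lift a spiral of Powell's kind into a larger space, where successive turns are far apart compared with one step. This leaves room to make each line search almost useless.

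Section 2 collects the convex analysis that we need, and Section 3 states the algorithm. Section 4 proves the upper bounds, including one for the method with Wolfe's safeguards. Section 5 proves the lower bounds.

## 2. THEORETICAL PRELIMINARIES

The inner product and norm of $X$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The letters $c,C$ denote positive constants that may change from line to line, and $a_k\asymp b_k$ means $cb_k\le a_k\le Cb_k$ for large $k$.

A function is *$\mu$-strongly convex* on a convex set if $f-\frac\mu2\|\cdot\|^2$ is convex there. For $p\ge2$, a convex function is *$p$-convex* on a convex set if

$$f\left(\tfrac{x+y}2\right)\le\tfrac12f(x)+\tfrac12f(y)-c\|x-y\|^p$$

holds there. The function $\|\cdot\|^p$ is $p$-convex on $X$.

**Proposition 2.1.** *Let $f:X\to R$ be convex and bounded on bounded sets.*

*(a) The subdifferential of $t\mapsto f(x+ts)$ is $\{\langle g,s\rangle: g\in\partial f(x+ts)\}$.*

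*(b) $f$ is $p$-convex on bounded sets if and only if, on each bounded set, $\langle g-g',x-x'\rangle\ge c\|x-x'\|^p$ for $g\in\partial f(x)$, $g'\in\partial f(x')$.*

*(c) For $0<\nu\le1$, $f$ has a $\nu$-Hölder gradient on bounded sets if and only if $f(x+d)+f(x-d)-2f(x)\le C\|d\|^{1+\nu}$ on each bounded set.*

*(d) If $f$ is $\mu$-strongly convex on $X$, its conjugate has a $1/\mu$-Lipschitz gradient.*

*Proof.* See [3] and [19]. □

**Lemma 2.1.** *Let $\psi$ be $\mu$-strongly convex on $[0,\ell]$, with $L$-Lipschitz derivative and $\psi'(0)=0$. Put $q=\sqrt{L/\mu}$. Then*

$$\frac{\ell\psi'(\ell)}{q+1}\le\psi(\ell)-\psi(0)\le\frac{q\,\ell\psi'(\ell)}{q+1}.$$

*Proof.* Integrate $\psi'(y)\ge\mu y$ up to $y=q\ell/(q+1)$, and $\psi'(y)\ge\psi'(\ell)-L(\ell-y)$ from there on. The quadratic terms cancel, which gives the first inequality. For the second, use $\psi'(y)\le Ly$ up to $\ell/(q+1)$ and $\psi'(y)\le\psi'(\ell)-\mu(\ell-y)$ from there on. □

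For a bundle of triplets $(x_k,g_k,f_k)\in X\times X\times R$, the *linearization errors* are

$$D_{ij}=f_j-f_i-\langle g_i,x_j-x_i\rangle .$$

Part (b) of the next lemma is the interpolation theorem of Taylor, Hendrickx and Glineur [17]. The averaging used in part (c) is studied in [2].

**Lemma 2.2.** *Consider a bounded, possibly infinite, bundle. In each of the following cases there is a convex function $\varphi$, bounded on bounded sets, with $g_k\in\partial\varphi(x_k)$ for all $k$ and with the properties listed.*

*(a) If $p\ge2$ and $D_{ij}\ge c\|x_j-x_i\|^p$ for all $i,j$, one can take the $p$-convex function*

$$\varphi(x)=\sup_k\{f_k+\langle g_k,x-x_k\rangle+c\|x-x_k\|^p\}, \tag{2.1}$$

*and $\varphi(x_k)=f_k$.*

*(b) If $0\le\mu<L$ and, for all $i,j$,*

$$D_{ij}\ge\frac\mu2\|x_j-x_i\|^2+\frac{\|g_j-g_i-\mu(x_j-x_i)\|^2}{2(L-\mu)}, \tag{2.2}$$

*then $\varphi$ is $\mu$-strongly convex, has an $L$-Lipschitz gradient, and $\varphi(x_k)=f_k$.*

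*(c) If $X=R^n$, $p>2$ and $D_{ij}\ge c(\|x_j-x_i\|^p+\|g_j-g_i\|^p)$ for all $i,j$, then $\varphi$ is coercive, and on bounded sets it is $p$-convex with a $\frac1{p-1}$-Hölder gradient.*

*Proof.* (a) At $x_k$ the supremum is attained by the $k$-th term. All terms satisfy the same midpoint inequality, so their supremum does too.

(b) Subtracting $\frac\mu2\|\cdot\|^2$ from the data reduces the claim to $\mu=0$. The dual bundle $(g_k,x_k,\langle g_k,x_k\rangle-f_k)$ has linearization errors $D_{ji}$. Apply (a) to it with $p=2$ and $c=1/(2L)$, and take the conjugate.

(c) Let $\varphi_1$ be given by (a), and let $\varphi_2$ be the conjugate of the function that (a) gives for the dual bundle. By Moreau's theorem [14], the average of their proximal maps is the proximal map of a proper closed convex function $\varphi$. Thus the graph of $\partial\varphi$ consists of the averages of pairs $(x^1,g^1)$, $(x^2,g^2)$ with $g^l\in\partial\varphi_l(x^l)$ and $x^1+g^1=x^2+g^2$. It contains every $(x_k,g_k)$.

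Let $(a,b)=\frac12(a_1,b_1)+\frac12(a_2,b_2)$ be the difference of two such points, and put $d=a_1-a_2=b_2-b_1$. Then

$$\langle a,b\rangle=\tfrac12\langle a_1,b_1\rangle+\tfrac12\langle a_2,b_2\rangle+\tfrac14\|d\|^2\ge c\left(\|a_1\|^p+\|b_2\|^p+\|d\|^2\right).$$

The number $z=\|a\|+\|b\|$ is at most $\|a_1\|+\|b_2\|+\|d\|$. Hence $\langle a,b\rangle\ge c\min(z^2,z^p)$, and so $\|b\|\le C\max(\|a\|,\|a\|^{1/(p-1)})$. In particular, $\partial\varphi$ is single-valued and bounded on bounded sets, so $\varphi$ is finite everywhere [16, Theorem 26.1]. The last two inequalities give the stated properties. □

## 3. A MODEL ALGORITHM

**Algorithm**

- **Step 0:** Choose $x_0\in X$ and $g_0\in\partial f(x_0)$. Put $d_0=-g_0$ and $k=0$.
- **Step 1:** If $d_k=0$, stop.
- **Step 2:** Let $x_{k+1}$ minimize $f$ on the ray $\{x_k+td_k:t\ge0\}$. Choose $g_{k+1}\in\partial f(x_{k+1})$ with $\langle g_{k+1},d_k\rangle=0$.
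- **Step 3:** Let $d_{k+1}$ be the shortest vector in the segment $[d_k,-g_{k+1}]$. Increase $k$ by one and return to Step 1.

A *run* is a sequence that the Algorithm can generate.

**Lemma 3.1.** *The Algorithm is well defined, and it stops only when $g_k=0$. An infinite sequence with $0\ne g_k\in\partial f(x_k)$ is a run if and only if, with $s_{-1}=0$ and some $t_k\ge0$,*

$$\langle g_k,s_{k-1}\rangle=0,\qquad s_k=s_{k-1}+\frac{g_k}{\|g_k\|^2},\qquad x_{k+1}=x_k-t_ks_k. \tag{3.1}$$

*Proof.* Suppose that $\langle g_k,d_k\rangle=-\|d_k\|^2<0$, as holds for $k=0$ unless $g_0=0$. Then $f$ increases along the opposite ray, so $x_{k+1}$ minimizes $f$ on the whole line. Proposition 2.1(a) provides $g_{k+1}$. By orthogonality,

$$d_{k+1}=\frac{\|g_{k+1}\|^2d_k-\|d_k\|^2g_{k+1}}{\|g_{k+1}\|^2+\|d_k\|^2}.$$

This vector vanishes only if $g_{k+1}=0$, and $\langle g_{k+1},d_{k+1}\rangle=-\|d_{k+1}\|^2$. The substitution $s_k=-d_k/\|d_k\|^2$ gives (3.1). Conversely, a subgradient at $x_{k+1}$ orthogonal to $s_k$ shows that the line search is exact. □

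We consider infinite runs only. Fix a minimizer $x^*$ and put

$$h_k=f(x_k)-f(x^*),\quad \delta_k=h_k-h_{k+1},\quad \lambda_k=\|g_k\|^{-2},\quad w_k=\sum_{i=0}^k\lambda_i,\quad \alpha_k=\frac{\lambda_k}{w_k}.$$

From (3.1) we get $\langle g_k,s_k\rangle=1$ and $\|s_k\|^2=w_k$. The subgradients are bounded on the initial level set, so $w_k\ge c(k+1)$. Let $R_0$ be the supremum of $\|x-x^*\|$ over this level set.

**Remark 1.** The vectors $\bar d_k=-\|g_k\|^2s_k$ satisfy $\bar d_k=-g_k+\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\bar d_{k-1}$, which is the Fletcher–Reeves recurrence. If $f$ is differentiable and strictly convex, the run is determined by $x_0$.

**Remark 2.** Wolfe's method [18] has two safeguards. The first is a test on the ratio of actual to predicted decrease. For parameters $0<\beta<\frac12$ and $b>0$, his line search finds $y=x_k+td_k$ with $t\ge0$, and $g_{k+1}\in\partial f(y)$ with $\langle g_{k+1},d_k\rangle\ge-\frac12\|d_k\|^2$, such that one of the following holds:

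- $f(y)\le f(x_k)-\beta t\|d_k\|^2$, and then $x_{k+1}=y$;
- $\|y-x_k\|\le b$, and then $x_{k+1}=x_k$.

The second safeguard is a reset. When $\|d_k\|\le\epsilon$, the current *cycle* ends, and the next one starts from a negative subgradient at $x_k$.

## 4. CONVERGENCE PROOF

**Lemma 4.1.** *Let $\pi_k=\langle g_k,x_k-x^*\rangle$ and $t_k'=t_kw_k/w_{k+1}$. If $\|x_k-x^*\|\le\rho$ for all $k\ge a$, then for every $N>a$*

$$\sum_{k=a}^{N-1}\left(\alpha_{k+1}\pi_{k+1}-t_k'\right)\le\frac{3\rho}{\sqrt{w_a}}. \tag{4.1}$$

*Proof.* Put $A_k=\langle s_k,x_k-x^*\rangle$. By (3.1), $A_{k+1}-A_k=\lambda_{k+1}\pi_{k+1}-t_kw_k$. Hence the sum in (4.1) equals

$$\frac{A_N}{w_N}-\frac{A_a}{w_a}+\sum_{k=a}^{N-1}A_k\left(\frac1{w_k}-\frac1{w_{k+1}}\right).$$

It remains to use $|A_k|\le\rho\sqrt{w_k}$ and $\sqrt{w_k}\,(w_k^{-1}-w_{k+1}^{-1})\le2(w_k^{-1/2}-w_{k+1}^{-1/2})$. □

**Theorem 4.1.** *Every run of the Algorithm has the following properties.*

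*(i) If $f$ is strongly convex on bounded sets, then $x_k\to x^*$. If moreover $f$ is $\mu$-strongly convex and $M$-Lipschitz on a ball about $x^*$, then*

$$\limsup_{k\to\infty}h_k\ln k\le 2M^2/\mu .$$

*(ii) If $f$ has an $L$-Lipschitz gradient on the initial level set, then $\limsup h_k\ln k\le2LR_0^2$.*

*(iii) Let $f$ be strongly convex on bounded sets. Suppose that on a ball about $x^*$ it is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $\kappa=L/\mu>1$. Then $h_k=O(k^{-1/(\sqrt\kappa-1)})$.*

*Proof.* In (i) and (ii) it suffices to consider large $N$ with $h_N\ge\ln^{-2}N$. Put $a=\lceil\ln^6N\rceil$. For $k\le N$ we have $h_N\le h_k\le R_0\|g_k\|$, so $\lambda_k\le\Lambda:=R_0^2\ln^4N$. Therefore

$$\alpha_k\ge\frac{\lambda_k}{w_{k-1}+\Lambda}\ge\ln\frac{w_k+\Lambda}{w_{k-1}+\Lambda},$$

and

$$S:=\sum_{k=a+1}^N\alpha_k\ge\ln\frac{w_N}{(a+2)\Lambda}\ge(1-o(1))\ln N. \tag{4.2}$$

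(i) Suppose that $\mu$ and $M$ are valid on an open ball containing all $x_k$ with $k\ge a$. Since $g_{k+1}$ is orthogonal to the step, $\delta_k\ge\frac\mu2t_k^2w_k$. With $B=2M^2/\mu$ this gives

$$t_k'^2\le\frac{2\delta_k}{\mu w_{k+1}}\le B\delta_k\alpha_{k+1}.$$

Since $\pi_k\ge h_k$, Lemma 4.1 bounds every tail of the sum $\sum_{k=a}^{N-1}(\alpha_{k+1}h_{k+1}-t'_k)$ by $3R_0/\sqrt{w_a}$. Abel summation with the nondecreasing weights $1/h_{k+1}$, followed by the Cauchy–Schwarz inequality, gives

$$S\le\sum_{k=a}^{N-1}\frac{t_k'}{h_{k+1}}+\frac{3R_0}{h_N\sqrt{w_a}}\le\Big(BS\sum_{k=a}^{N-1}\frac{\delta_k}{h_{k+1}^2}\Big)^{1/2}+o(1).$$

By convexity, $\delta_k\le t_k\le2R_0/\sqrt{w_a}=o(h_N)$. So $h_k/h_{k+1}=1+o(1)$ uniformly for $a\le k<N$, and

$$\sum_{k=a}^{N-1}\frac{\delta_k}{h_{k+1}^2}\le(1+o(1))\sum_{k=a}^{N-1}\left(\frac1{h_{k+1}}-\frac1{h_k}\right)\le\frac{1+o(1)}{h_N}.$$

With (4.2) we obtain $h_N\le(1+o(1))B/\ln N$. Applied on a ball containing the initial level set, this shows that $h_k\to0$, and hence $x_k\to x^*$. We may then apply it on the given ball about $x^*$.

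(ii) The derivative of $t\mapsto f(x_k-ts_k)$ rises from $-1$ to $0$ on $[0,t_k]$ and is $Lw_k$-Lipschitz. Thus $\delta_k\ge1/(2Lw_k)\ge\alpha_kh_k^2/(2LR_0^2)$. It follows that $1/h_N\ge\sum_{k<N}\delta_k/h_k^2\ge(S-1)/(2LR_0^2)$, and (4.2) finishes the proof.

(iii) By (i), the iterates eventually lie in the given ball, and we consider only such indices. Put $q=\sqrt\kappa$. Lemma 2.1, applied on the segments $[x_{k+1},x_k]$ and $[x^*,x_k]$, gives

$$t_k\le(q+1)\delta_k,\qquad \pi_k\ge\frac{q+1}q\,h_k .$$

We also have $\|x_k-x^*\|^2\le2h_k/\mu$ and $\mu/(2L^2)\le\lambda_kh_k\le1/(2\mu)$. Letting $N\to\infty$ in (4.1), we get

$$\sum_{k>a}\alpha_kh_k\le qh_a+C\sqrt{h_a/w_a} \tag{4.3}$$

for every large $a$.

Define $H(w)=h_k$ for $w_{k-1}<w\le w_k$, and $I(w)=\int_w^\infty H(y)\,dy/y$. The $k$-th interval contributes to this integral at most

$$\frac{\lambda_kh_k}{w_{k-1}}\le\alpha_kh_k+\frac1{2\mu}\left(\frac1{w_{k-1}}-\frac1{w_k}\right).$$

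The interval containing $w$ contributes at most $1/(2\mu w)$. Put $\epsilon=(1-1/q)/2$. Then (4.3) gives, for large $w$,

$$I\le qH+C\sqrt{H/w}+C/w\le(q+Cw^{-\epsilon})H+Cw^{\epsilon-1}.$$

Since $wI'=-H$ almost everywhere, the function $Y=w^{1/q}I$ satisfies

$$Y'=w^{1/q-1}(I/q-H)\le Cw^{-1-\epsilon}(Y+1).$$

By Gronwall's inequality, $Y$ is bounded. As $H(2w)\ln2\le I(w)$, we get $H(w)=O(w^{-1/q})$. Finally,

$$k\le C+C\sum_{i\le k}\lambda_ih_i=O(w_k^{1-1/q}),$$

and so $h_k=O(w_k^{-1/q})=O(k^{-1/(q-1)})$. □

For comparison, we show that the two safeguards together give a polynomial rate under convexity alone.

**Theorem 4.2.** *Let $f$ be $M$-Lipschitz. Use Step 3 with the line search and resets of Remark 2. In cycle $j$ take $\epsilon=\epsilon_0\vartheta^j$ and $b=b_0\vartheta^j$, where $\epsilon_0,b_0>0$ and $1-\beta<\vartheta<1$. Then the error after $k$ line searches is $O(k^{-1/2})$, with a constant depending only on $M$, $R_0$ and these parameters.*

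*Proof.* Consider one cycle, and let $\bar f$ be the value of $f$ at its start. We claim that $-d_k$ is the slope of an affine minorant $l_k$ of $f$ with

$$l_k(x_k)\ge\bar f-\frac{\bar f-f(x_k)}\beta-2Mb. \tag{4.4}$$

This is true at the start. A move lowers the left side by $t\|d_k\|^2$ and the right side by at least as much. The new cutting plane has value at least $f(x_{k+1})-2Mb$ at $x_{k+1}$, so it also satisfies (4.4) there. Hence so does the convex combination of the two minorants that corresponds to Step 3.

At the end of the cycle, $f(x^*)\ge l_k(x_k)-\epsilon R_0$. The errors at the starts of consecutive cycles therefore satisfy

$$h^{(j+1)}\le(1-\beta)h^{(j)}+\beta(\epsilon_0R_0+2Mb_0)\vartheta^j,$$

so $h^{(j)}=O(\vartheta^j)$. Giving $-g_{k+1}$ the weight $\|d_k\|^2/(8M^2)$ in Step 3 shows that

$$\|d_{k+1}\|^2\le\|d_k\|^2-\frac{\|d_k\|^4}{16M^2}.$$

Thus a cycle has at most $16M^2/\epsilon^2+1$ iterations, and the cycles $0,\dots,j$ have $O(\vartheta^{-2j})$ in all. Since the function values never increase, the claim follows. □

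## 5. PROOF OF THE LOWER BOUNDS

We prescribe the iterates first and then find a convex function that produces them, in the spirit of [5] and [17]. The first lemma shows that it is enough to prescribe the tail of a run.

**Lemma 5.1.** *Let $\varphi$ be convex, bounded below and bounded on bounded sets. Let (3.1) hold for $k\ge k_0$, with an arbitrary $s_{k_0-1}$, with $0\ne g_k\in\partial\varphi(x_k)$, and with $\sup\|x_k\|<\rho$.*

*Then there is a convex function $f$, bounded on bounded sets, that equals $\varphi$ for $\|x\|<\rho$ and equals a strongly convex quadratic outside a larger ball. Some run on $f$ coincides with the given sequence after finitely many steps. If, on bounded sets, $\varphi$ is $p$-convex or has a $\nu$-Hölder gradient, then the same is true of $f$.*

*Proof.* We first make the function Lipschitz. Let $\Lambda>0$ be a Lipschitz constant of $\varphi$ for $\|x\|<\rho+2$, and put

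$$\varphi_1(x)=\min_y\{\varphi(y)+\Lambda\|x-y\|\},\qquad \varphi_2(x)=\varphi_1(x)+\chi(\|x\|).$$

Here $\chi(y)=y-\rho-\rho\ln(y/\rho)$ for $y\ge\rho$, and $\chi(y)=0$ otherwise. Then $\varphi_1=\varphi$ for $\|x\|<\rho+2$, and $\varphi_2$ is convex, bounded below and $(\Lambda+1)$-Lipschitz.

The minimizing $y$ stays bounded when $x$ does, so $\varphi_1$ inherits the inequality of Proposition 2.1(c). The function $\chi(\|\cdot\|)$ has a Lipschitz gradient, and its Hessian is uniformly positive definite on bounded subsets of $\{\|x\|\ge\rho+1\}$. The sphere of radius $\rho+1$ cuts a segment into at most three pieces. Applying Proposition 2.1(b) along the longest piece shows that $p$-convexity is inherited as well. Thus $\varphi_2$ keeps both properties.

Next we run the recurrence backwards, starting from $(x,s)=(x_{k_0},s_{k_0-1})$. The function $\psi(t)=\varphi_2(x+ts)$ has $0\in\partial\psi(0)$. If its slope exceeds 1 somewhere, there are $t\ge0$ and $g\in\partial\varphi_2(x+ts)$ with $\langle g,s\rangle=1$. Then $s'=s-g/\|g\|^2$ satisfies

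$$\langle g,s'\rangle=0,\qquad \|s'\|^2\le\|s\|^2-(\Lambda+1)^{-2}.$$

We put $(x+ts,g)$ in front of the sequence, which preserves (3.1), and continue from $(x+ts,s')$. After finitely many steps, either $s=0$, or $s\ne0$ and the slope of $\psi$ never exceeds 1. Let $U$ be an open ball containing $\{\|x\|\le\rho\}$ and all the points constructed.

If $s=0$, the sequence is already a run. In this case put $Q=\|\cdot\|^2-C$, with $C$ so large that $Q\le\varphi_2-2$ on $U$.

If $s\neq 0$, then $\psi(t)-t\to-\infty$, because $\varphi_1$ is convex and $\chi(\|x+ts\|)=t\|s\|-\rho\ln t+O(1)$. Put $\bar x=x+ts$, $\bar g=s/\|s\|^2$ and

$$Q(y)=\psi(t)-t+2+\langle\bar g,y-x\rangle+\epsilon\|y-\bar x\|^2 .$$

Then $Q(\bar x)=\varphi_2(\bar x)+2$ and $\nabla Q(\bar x)=\bar g$. Choose $t$ large and then $\epsilon>0$ small, so that $Q\le\varphi_2-2$ on $U$. We put $(\bar x,\bar g)$ in front of the sequence. It is a valid start, since $s=\bar g/\|\bar g\|^2$.

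In both cases let $f=\frac12(\varphi_2+Q)+J(\varphi_2-Q)$, where $J(z)=|z|/2$ for $|z|\ge1$ and $J(z)=(z^2+1)/4$ otherwise. This smoothed maximum is convex and nondecreasing in its two arguments, commutes with adding a constant to both, and has a Lipschitz gradient. It therefore preserves both properties. Finally, $f=\varphi_2$ on $U$, while $f=Q$ far from the origin and, in the second case, near $\bar x$. □

For $p=2$ or $\nu=1$, the corresponding property of $f$ holds on all of $X$, since $f$ is quadratic outside a ball.

**The curve.** Let $\omega>1$ be a quadratic irrational. We use two models, each regarded as a real Hilbert space.

- In the *finite model*, $X=\mathbb C^2=R^4$. The operator $\Omega$ is a positive multiple of $\mathrm{diag}(1,\omega)$, and $\xi_0$ is a multiple of $(1,1)$.
- In the *infinite model*, $X=L^2([1,\omega];\mathbb C)$, which is isometric to $\ell^2$. The operator $\Omega$ is a positive multiple of multiplication by the variable, and $\xi_0$ is constant.

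Choose the multiples so that $\|\Omega\xi_0\|=\|\Omega^2\xi_0\|=1$. The spectrum of $\Omega$ then lies in $[1/\omega,\omega]$. Put

$$\xi(\tau)=e^{\mathrm i\tau\Omega}\xi_0,\qquad v=\xi',\qquad u=-\xi''=\Omega^2\xi .$$

For each $\tau$ the vectors $v,u$ are orthonormal, $\langle v,\xi\rangle=0$ and $\langle u,\xi\rangle=1$. In both models,

$$\|\xi(\tau)-\xi(\tau')\|\ge c\min\left(|\tau-\tau'|,|\tau-\tau'|^{-1}\right). \tag{5.1}$$

In the finite model this follows from $\mathrm{dist}(m\omega,\mathbb Z)\ge c/m$ for integers $m\ge1$. In the infinite model the curve is injective, and the Riemann–Lebesgue lemma gives the stronger facts

$$\|\xi(\tau)-\xi(\tau')\|\ge c\min(|\tau-\tau'|,1),\qquad \langle\Omega\xi(\tau),\Omega\xi(\tau')\rangle\to0\ \text{ as }|\tau-\tau'|\to\infty. \tag{5.2}$$

**The iterates.** Take a radius $r$ and a profile $\Phi$ from the table below, where $a>0$. Let $F(x)=\Phi(\|\Omega x\|)$. For $k\ge2$ put

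$$r_k=r(k),\quad \gamma_k=\Phi'(r_k),\quad W_k=\sum_{i=2}^k\gamma_i^{-2},\quad \Delta_k=\frac1{\gamma_k\sqrt{W_k}},\quad \tau_k=\sum_{i=2}^{k-1}\Delta_i,$$

$$x_k=r_k\xi(\tau_k),\qquad f_k=\zeta\Phi(r_k),\qquad K_k=\frac{\gamma_k}{r_k},\qquad b_k=\frac{f_k-f_{k+1}}{\gamma_kr_k\Delta_k^2}.$$

Here $\zeta=1$, except that in case (d) we allow $1\le\zeta<2$. Note that $F(x_k)=\Phi(r_k)$ and $\nabla F(x_k)=\gamma_ku(\tau_k)$.

| Case | $r(y)$ | $\Phi(\rho)$ | $K_k$ | $b_k$ |
|---|---|---|---|---|
| (a) | $1+1/\ln y$ | $\rho^2/2$ | $1$ | $\sim1/\ln^2k$ |
| (b) | $1/\ln y$ | $\rho+\omega^2\rho^2$ | $\sim\ln k$ | $\sim1/\ln k$ |
| (c) | $(\ln y)^{-a}$ | $\rho^P/P$, $P=2+1/a$ | $1/\ln k$ | $\sim a/\ln k$ |
| (d) | $y^{-a}$ | $\rho^2/2$ | $1$ | $\to\zeta a/(1+2a)$ |

The last column uses the fact that $k\Delta_k^2$ tends to 1 in cases (a)–(c), and to $1+2a$ in case (d). In all cases, for large $y$,

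$$\frac{c\,r}{y\ln^2y}\le-r'\le\frac{Cr}y,\qquad |r''|\le\frac{Cr}{y^2}. \tag{5.3}$$

Moreover, $\gamma_k$ decreases, the ratios $\gamma_{k+1}/\gamma_k$ and $\Delta_{k+1}/\Delta_k$ are $1+O(1/k)$, and the second differences of $f_k$ are $O(\gamma_kr_k/k^2)$.

**Lemma 5.2.** *For large $k$ there are $g_k$, $s_k$ and $t_k>0$ such that (3.1) holds and the vectors $E_k=g_k-\nabla F(x_k)$ satisfy*

$$E_k=O(\gamma_kk^{-1/2}),\qquad E_{k+1}-E_k=O(\gamma_k/k). \tag{5.4}$$

*Proof.* Write $\varepsilon=k^{-1/2}$, $\Delta=\Delta_k\asymp\varepsilon$ and $\varrho=r_{k+1}/r_k-1=O(\varepsilon^2)$, and evaluate $\xi,v,u$ at $\tau_k$. We have $\Delta_{k-1}=\Delta+O(\varepsilon^3)$ and $r_{k-1}/r_k=1-\varrho+O(\varepsilon^4)$. For the scaled edges $y^+=(x_{k+1}-x_k)/r_k$ and $y^-=(x_k-x_{k-1})/r_k$, Taylor's formula gives

$$y^\pm=\Delta v\mp\tfrac12\Delta^2u+\varrho\xi+O(\varepsilon^3),\qquad y^+-y^-=-\Delta^2u+O(\varepsilon^3)\,v+O(\varepsilon^4), \tag{5.5}$$

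where the coefficient of $v$ is a real number. Since $u$ and $\xi$ are orthogonal to $v$, we have $\|y^\pm\|=\Delta(1+O(\varepsilon^2))$.

Let $\Pi$ be the projection onto the orthogonal complement of $y^-$. Then $\Pi v=O(\varepsilon)$ and $\Pi u=u-z_kv+O(\varepsilon^2)$, where $z_k=\Delta/2+\varrho/\Delta=O(\varepsilon)$. Hence

$$\Pi y^+=-\Delta^2\left(u-z_kv+O(\varepsilon^2)\right).$$

The angle $\theta_k$ between the two edges is acute, and

$$\sin\theta_k=\Delta_k(1+O(1/k)),\qquad e_k:=-\frac{\Pi y^+}{\|\Pi y^+\|}=u-z_kv+O(1/k).$$

Take positive numbers with $\sigma_k=\sigma_{k-1}/\cos\theta_k$, and define

$$s_k=-\sigma_k\frac{x_{k+1}-x_k}{\|x_{k+1}-x_k\|},\qquad g_k=\frac{e_k}{\sigma_k\sin\theta_k}.$$

Then $s_k-s_{k-1}=\sigma_k\sin\theta_k\,e_k=g_k/\|g_k\|^2$, and this vector is orthogonal to $s_{k-1}$. So (3.1) holds.

Since $W_{k-1}/W_k=1-\Delta_k^2$, we have

$$\frac{\sigma_{k-1}^2}{\sigma_k^2}=\frac{W_{k-1}}{W_k}\left(1+O(k^{-2})\right).$$

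We can therefore scale the whole sequence $\sigma_k$ so that $\sigma_k^2=W_k(1+O(1/k))$. Then $\|g_k\|=\gamma_k(1+O(1/k))$ and $E_k=\gamma_k(-z_kv(\tau_k)+O(1/k))$. As $z_{k+1}-z_k=O(k^{-3/2})$ and $v(\tau_{k+1})-v(\tau_k)=O(k^{-1/2})$, we obtain (5.4). □

For a pair of indices $i\ne j$, write $k=\min(i,j)$ and $z=x_j-x_i$. Call the pair *close* if $|j-i|\le k^{1/10}$, and *distant* otherwise. All estimates below are uniform over pairs as $k\to\infty$.

**Lemma 5.3.** *Every pair satisfies*

$$\|E_j-E_i\|=O(k^{-1/10})K_k\|z\|. \tag{5.6}$$

*A close pair satisfies $\|z\|=O(r_kk^{-2/5})$ and*

$$D_{ij}\ge(1-o(1))\min(b_k,1-b_k)\,K_k\|z\|^2. \tag{5.7}$$

*A distant pair satisfies*

$$D_{ij}=D^F_{ij}+(\zeta-1)(F(x_j)-F(x_i))+O(k^{-1/10})K_k\|z\|^2, \tag{5.8}$$

*where $D^F_{ij}=F(x_j)-F(x_i)-\langle\nabla F(x_i),z\rangle$.*

*Proof.* Consider a close pair and put $m=j-i$. Between the two indices, $u$ and $v$ vary by $O(k^{-2/5})$, while $r$, $\gamma$ and $\Delta$ vary by factors $1+O(k^{-9/10})$. By (5.5),

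$$\|z\|=|m|\,r_k\Delta_k\left(1+O(k^{-2/5})\right).$$

Summing the second estimate in (5.4) now gives (5.6).

For either sign of $m$, the vector $z$ equals $m(x_i-x_{i-1})$ plus a sum of $m(m+1)/2$ second differences $x_{l+1}-2x_l+x_{l-1}$, with $l$ between $i$ and $j$. The first term is orthogonal to $g_i$. By (5.4) and (5.5), the inner product of $g_i$ with each second difference is $-\gamma_kr_k\Delta_k^2(1+O(k^{-2/5}))$. Consequently,

$$D_{ij}=\gamma_kr_k\Delta_k^2\left(\frac{m(m+1)}2-mb_k+O(m^2k^{-2/5})\right).$$

For integers $m$ we have $m(m+1)/2-mb_k\ge m^2\min(b_k,1-b_k)$. This minimum is at least $c/\ln^2k$, so it absorbs the error term, and (5.7) follows.

For a distant pair we use the identity

$$\|z\|^2=(r_i-r_j)^2\|\xi_0\|^2+r_ir_j\|\xi(\tau_i)-\xi(\tau_j)\|^2. \tag{5.9}$$

If $|j-i|\le k^{3/4}$, then $r_i\asymp r_j$ and $ck^{-2/5}\le|\tau_j-\tau_i|\le Ck^{1/4}$, so we can use (5.1). If $|j-i|>k^{3/4}$, then (5.3) gives $|r_i-r_j|\ge cr_kk^{-1/4}/\ln^2k$. In both cases $\|z\|\ge cr_kk^{-2/5}$. By (5.4), $\|E_i\|+\|E_j\|=O(k^{-1/10})K_k\|z\|$. This gives (5.6) and (5.8). □

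We come to the main result. Each function in it satisfies the assumptions of (1.1), and each assertion concerns a suitable run of the Algorithm.

**Theorem 5.1.**

*(a) Let $p>2$ and $0<\nu<1$. There is a function on $R^4$ which, on bounded sets, is $p$-convex with a $\nu$-Hölder gradient, and for which $\|g_k\|\to1$ and $\inf h_k>0$.*

*(b) Let $M,\mu,\epsilon>0$. There is a strongly convex function on $R^4$ which is $\mu$-strongly convex and $M$-Lipschitz near its minimizer, and for which*

$$\lim_{k\to\infty}h_k\ln k\ge(2-\epsilon)M^2/\mu .$$

*(c) Let $\epsilon>0$. There is a convex function on $R^4$ with a Lipschitz gradient for which $h_k\asymp(\ln k)^{-1-\epsilon}$.*

*(d) Let $0<\mu<L$, $\kappa=L/\mu$ and $\eta>1/(\sqrt\kappa-1)$. There is a strongly convex function on $\ell^2$ with a Lipschitz gradient, having the constants $\mu$ and $L$ near its minimizer, for which $h_k\asymp k^{-\eta}$. If $\eta>2/(\sqrt\kappa-1)$, there is such a function on $R^4$.*

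*Proof.* In each part we take the corresponding row of the table, keep the triplets $(x_k,g_k,f_k)$ with $k\ge k_0$ for a large $k_0$, and obtain $\varphi$ from Lemma 2.2. Lemma 5.1 then gives $f$ and the run. It changes neither the function near the closure of $\{x_k\}$ nor the asymptotic behavior of the sequence. We use the finite model unless stated otherwise. Rescaling $f$ to $c_1f(c_2\,\cdot)$, with $c_1,c_2>0$, maps runs to runs.

(a) We may decrease $p$ so that $1/(p-1)\ge\nu$. For close pairs, $D_{ij}\ge c\|z\|^2/\ln^2k$ and $\|z\|=O(k^{-2/5})$. For distant pairs, $D_{ij}\ge c\|z\|^2$. Since the iterates are bounded, $D_{ij}\ge c\|z\|^p$ in both cases. By (5.6), $\|g_j-g_i\|\le C\|z\|$, so Lemma 2.2(c) applies.

We have $\|g_k\|\sim r_k\to1$. If $h_k$ tended to zero, then $x_k$ would tend to $x^*$ and $g_k$ to zero. Hence $\inf h_k>0$.

(b) Here $K_kb_k\to1$ and $D^F_{ij}\ge\omega^2\|\Omega z\|^2\ge\|z\|^2$. By Lemma 5.3, all pairs satisfy $D_{ij}\ge(1-o(1))\|z\|^2$.

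Fix $0<\mu_1<2$ and $M_1>1$. For large $k_0$ we may use (2.1) with $p=2$ and $c=\mu_1/2$, which gives a $\mu_1$-strongly convex function. Since $x_k\to0$ and $\|g_k\|\to1$, it is $M_1$-Lipschitz near 0 if $k_0$ is large enough. By Theorem 4.1(i), the minimizer of $f$ is $\lim x_k=0$, and the minimum is $\lim f_k=0$. Hence $h_k\ln k\to1$. The number $\mu_1/M_1^2$ can be taken arbitrarily close to 2, and rescaling gives the prescribed $M$ and $\mu$.

(c) Take $a=\epsilon/2$. The Hessian of $F$ at $x$ lies between two positive constant multiples of $\|x\|^{P-2}$ times the identity. On the segment $[x_i,x_j]$ the norm is at most $Cr_k$, and on a fixed fraction of it the norm is at least $cr_k$. Therefore $D^F_{ij}\ge cK_k\|z\|^2$ and, by (5.6), $\|g_j-g_i\|\le CK_k\|z\|$.

Since $b_k\asymp K_k\to0$, Lemma 5.3 gives, for all pairs,

$$D_{ij}\ge cK_k^2\|z\|^2\ge c\|g_j-g_i\|^2 .$$

Apply Lemma 2.2(b) with $\mu=0$. As $x_k$, $g_k$ and $f_k$ tend to zero, the minimum of $\varphi$ is $\varphi(0)=0$. Thus $h_k\asymp r_k^P=(\ln k)^{-1-\epsilon}$.

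(d) By rescaling we may assume that $\mu=1/q$ and $L=q$, where $q=\sqrt\kappa$. Take $a=\eta/2$, and choose $\zeta\ge1$ and $\beta$ such that

$$\frac1{q+1}<\beta<\min\left(\frac{\zeta a}{1+2a},\,1-\frac\zeta2\right). \tag{5.10}$$

If $\eta>2/(q-1)$, this is possible with $\zeta=1$, and we may use the finite model. For any $\eta>1/(q-1)$ it is possible with $\zeta$ slightly below $2q/(q+1)$, and we then use the infinite model.

For close pairs, (5.7) and (5.10) give $D_{ij}\ge\beta\|z\|^2$ for large $k$, because $\lim b_k<\zeta/2$.

For distant pairs, $D^F_{ij}=\frac12\|\Omega z\|^2$. We claim that in the infinite model

$$|r_i^2-r_j^2|\le(1+o(1))\|\Omega z\|^2. \tag{5.11}$$

Let $m=|j-i|$. If $m\le k^{3/4}$, the left side is $O(r_k^2m/k)$. By (5.2) and (5.9), $\|\Omega z\|^2\ge cr_k^2\min(m^2/k,1)$, so the quotient is $O(1/m+m/k)=o(1)$. If $m>k^{3/4}$, then $|\tau_j-\tau_i|\to\infty$, and (5.2) gives $\|\Omega z\|^2=(1+o(1))(r_i^2+r_j^2)$. This proves (5.11).

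The middle term of (5.8) vanishes when $\zeta=1$, and otherwise it is controlled by (5.11). So in both models distant pairs satisfy

$$D_{ij}\ge\left(1-\frac\zeta2-o(1)\right)\frac{\|z\|^2}{\omega^2}.$$

Finally, (5.6) gives $\|g_j-g_i-z\|\le(\omega^2-1+o(1))\|z\|$. The right side of (2.2) is therefore at most

$$\left(\frac\mu2+\frac{(\omega^2-\mu)^2}{2(L-\mu)}+o(1)\right)\|z\|^2 .$$

At $\omega=1$ the first two terms add up to $1/(q+1)$. Choose $\omega$ close to 1, and then $k_0$ large. By (5.10), the number $\beta\|z\|^2$ then lies between the two sides of (2.2) for all pairs, and Lemma 2.2(b) applies. As in (c), the minimum is $\varphi(0)=0$. Hence $h_k\asymp r_k^2=k^{-\eta}$. □

## 6. CONCLUSION

With exact line searches and no resets, the conjugate subgradient method converges if the objective is strongly convex or has a Lipschitz gradient. Weakening both assumptions by an arbitrarily small power allows it to fail. Under either assumption alone its worst-case rate is logarithmic, and under both it is only polynomial. Safeguards are therefore needed for a useful guarantee, and Theorem 4.2 shows that Wolfe's are sufficient.

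The lower bounds do not apply to methods that reset or delete subgradients, such as the algorithm of [10]. Their sharp constants are local, because Lemma 5.1 may worsen the constants away from the minimizer. Dimensions two and three remain open. So does the exact exponent for smooth strongly convex functions in a fixed dimension $n\ge4$, which lies between $1/(\sqrt\kappa-1)$ and $2/(\sqrt\kappa-1)$.
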